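# Semidefinite Relaxation versus Concave Polynomial Majorants for (0,1)-Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Poljak, Rendl and Wolkowicz proved that no quadratic majorant with zero trace improves the semidefinite bound for a (0,1)-quadratic program. We extend this optimality theorem to polynomial majorants of arbitrary degree $d$ that are concave on $\Re^n$ and have zero trace, i.e., agree with the objective at the binary points. We treat problems without side constraints and measure all bounds from the average objective value. On every instance, such majorants improve the semidefinite bound by a factor of at most $300d$. The largest possible improvement in $n$ variables has exact order $\min\{d,\ln n\}$. For $d=o(\ln n/\ln\ln n)$, the worst-case ratio between the best bound of degree $d$ and the optimum is $(1+o(1))\ln n$. This is the ratio of the semidefinite bound, including the leading constant. The results need no complexity assumption and no certificate of concavity.

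**Key words:** Quadratic boolean programming, semidefinite programming, concave majorants, convex reformulation, convex polynomials, Grothendieck constant.

## 1. Introduction

### 1.1. Majorants for the Binary Quadratic Programming Problem

Let $Q$ be a symmetric $n\times n$ matrix, $n\ge2$, and let $c\in\Re^n$. We consider

$$(P)\qquad \mu^*:=\max_{x\in F}\ q(x),\qquad q(x):=x^\top Qx-2c^\top x,\qquad F:=\{-1,1\}^n,$$

which is the (0,1)-quadratic program after an affine change of variables. Its semidefinite bound is

$$B:=\max\{\operatorname{trace}QX-2c^\top z:\ \operatorname{diag}(X)=e,\ X\succeq zz^\top\},$$

where $e$ is the vector of ones.

Write $\bar p$ for the average of a function $p$ over $F$. A *majorant* is a polynomial $p$ with $p\ge q$ on $F$, and its *trace* is $\bar p-\bar q$. For $p=q+x^\top Ux+u^\top x$, this is $\operatorname{trace}U$. A majorant has zero trace exactly when it equals $q$ on $F$. For $d\ge2$ define

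$$B^{(d)}:=\inf\Big\{\sup_{x\in\Re^n}p(x):\ p\text{ concave on }\Re^n,\ \deg p\le d,\ p=q\text{ on }F\Big\}.\tag{1.1}$$

Theorems 2 and 5 of Poljak, Rendl and Wolkowicz [18] give

$$B^{(2)}=B.\tag{1.2}$$

Their argument uses the fact that the only quadratics vanishing on $F$ are the Lagrangian terms $\sum_iu_i(x_i^2-1)$. In higher degree the $u_i$ may be polynomials, and $\mu^*\le B^{(d)}\le B$. We ask how much this freedom can gain. Concavity is essential to the question, since the supremum of $q-K\sum_i(x_i^2-1)^2$ tends to $\mu^*$ as $K\to\infty$.

Adding a constant to $q$ shifts all bounds, so we measure them from $\bar q$. Let

$$\gamma(n,d):=\sup_q\frac{B-\bar q}{B^{(d)}-\bar q},\qquad \rho(n,d):=\sup_q\frac{B^{(d)}-\bar q}{\mu^*-\bar q},$$

where $q$ ranges over the quadratics that are not constant on $F$. Thus $\gamma$ is the largest gain over the semidefinite bound, and $\rho$ is the worst-case ratio. Our main results are the following.

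1. For every $q$ and every $d\ge 2$, we have $B-\bar q\le300\,d\,(B^{(d)}-\bar q)$ (Theorem 6).
2. The order of this factor is sharp: $\gamma(n,d)=\Theta(\min\{d,\ln n\})$, with absolute constants (Theorem 8).
3. If $d=o(\ln n/\ln\ln n)$, then $\rho(n,d)=(1+o(1))\rho(n,2)=(1+o(1))\ln n$ (Theorem 10).

### 1.2. Historical Background

The equality of the quadratic bounds is due to [18, 19]. The same principle underlies quadratic convex reformulation [7] and its extensions, e.g., [10, 11]. Anstreicher [5] showed that large classes of convex underestimators are dominated by semidefinite relaxations with additional linear constraints. We are not aware of an earlier comparison of $B$ with all concave majorants of a given degree above two.

By homogenization, $\rho(n,2)$ is the Grothendieck constant of the complete graph on $n+1$ vertices. It is $O(\ln n)$ by [9, 17] and $\Omega(\ln n)$ by [3]; see also [12]. Wu and Yang [21, Theorem 5.1 and Corollary 5.2] recently proved that

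$$\rho(n,2)=(1+o(1))\ln n.\tag{1.3}$$

Theorem 10 extends the lower bound in (1.3) from degree two to degrees that grow with $n$. Our instances follow the known pattern of a squared norm minus a penalty for leaving a subspace [12, 21].

Other limits on improving $B$ concern efficient algorithms [6] or small semidefinite programs [15]. The class in (1.1) carries no such restriction. Convexity of quartics is NP-hard to recognize [2], and convex forms need not be sums of squares [8].

Two ideas from other areas enter our proofs. The first is the comparison of Gaussian and Rademacher sums by Maurey and Pisier [16], of which Lemma 4 is a polynomial analogue. A related loss of order $d$ occurs for quadratic maximization over the $\ell_d$ ball [13]. The second is the bound on the fractional block sensitivity of bounded polynomials [1, 4], which is Lemma 1.

### 1.3. Outline

Section 2 shows that (1.1) can equally be computed over the box or the ball, and collects some inequalities for convex polynomials. Section 3 compares $B^{(d)}$ with $B$ on an arbitrary instance. Section 4 constructs the extremal instances for $\gamma$ and $\rho$.

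### 1.4. Preliminaries

Inequalities between vectors are coordinatewise. We write $\circ$ for the Hadamard product, $y^2:=y\circ y$, and $1_R$ for the indicator vector of an index set $R$. Expectation is denoted by $E$.

Let $u$ be a real polynomial of degree at most $k$ with $|u|\le1$ on $[a-r,a+r]$. We use the inequalities of Markov and Chebyshev [20]:

$$|u'(\tau)|\le k^2/r\quad\text{if }|\tau-a|\le r,\tag{1.4}$$

$$|u(\tau)|\le\big(w+\sqrt{w^2-1}\big)^k\le(2w)^k\quad\text{if }w:=|\tau-a|/r\ge1.\tag{1.5}$$

The next lemma is due to Agarwal and Ben-David [1], following [4]. We include a short proof along their lines.

**LEMMA 1.** *Let $\Psi(R)\in[0,H]$ be a set function that is a polynomial of degree at most $k$ in $1_R$. If a random set $R$ contains each index with probability at most $\delta$, then*

$$E\,\Psi(R)\le\Psi(\emptyset)+3k^2\delta H.$$

*Proof.* Take the polynomial to be multilinear, so that it maps the unit box into $[0,H]$. Let $R_1,\dots,R_m$ be sets such that no index lies in more than $K\ge1$ of them. Put $\ell=\lceil\frac\pi2\sqrt K\rceil$ and

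$$\phi(u)=\tfrac12\big(1-T_\ell(1-(1-\cos(\pi/\ell))u)\big),$$

where $T_\ell$ is the Chebyshev polynomial. Then $\phi(0)=0$, $\phi(1)=1$, and $0\le\phi\le1$ on $[0,K]$.

Let $b_1,\dots,b_m$ be independent (0,1)-variables of mean $\tau$. Let $\psi(\tau)$ be the expected value of $\Psi$ at the point with coordinates $\phi(\sum_{j:\,i\in R_j}b_j)$. The polynomial $\psi$ has degree at most $k\ell$ and maps $[0,1]$ into $[0,H]$. By (1.4),

$$\sum_j\big(\Psi(R_j)-\Psi(\emptyset)\big)=\psi'(0)\le k^2\ell^2H.$$

Now take independent copies of $R$, divide by $m$, and let $m\to\infty$. Almost surely we can choose $K$ so that $\limsup\ell^2/m\le\pi^2\delta/4\le 3\delta$. □

## 2. Concave Majorants

### 2.1. Equivalent Bounds

The Lagrangian argument of [18] for the box carries over to every degree.

**PROPOSITION 2.** *The value of (1.1) does not change if the supremum is taken over the box $[-1,1]^n$ or over the ball $\|x\|^2\le n$.*

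*Proof.* Let $p$ be feasible in (1.1), and let $x^*$ maximize $p$ over the box. There are multipliers $u_i\ge0$ such that $x^*$ is a stationary point of $p+\sum_iu_i(1-x_i^2)$ and the added sum vanishes at $x^*$. This polynomial is feasible in (1.1), and its maximum over $\Re^n$ is $p(x^*)$. The ball lies between the box and $\Re^n$. □

### 2.2. Convex Polynomials on the Cube

Let $f\ge0$ be a convex polynomial on $\Re^n$ of degree at most $d$. Define $G(y,s)$ by making the substitutions

$$x_i^{2k}\mapsto s_i^k,\qquad x_i^{2k+1}\mapsto y_is_i^k$$

in every monomial of $f$, and put $\Phi(s):=G(0,s)$. The polynomial $G$ is multilinear in $y$ and has degree at most $d/2$ in $s$. If each $s_i$ is replaced by a quadratic in $y$, the result has degree at most $d$ in $y$. Note that $\Phi(0)=f(0)$ and $\Phi(e)=\bar f$.

For $s\ge y^2$, the *two-point vector* for $(y,s)$ is the random vector $x$ with independent coordinates, $x^2=s$ and $Ex=y$. Comparing monomials gives $G(y,s)=Ef(x)$.

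**LEMMA 3.**

*(a) If $x$ has independent coordinates, $Ex=y$ and $x^2\le s$, then $f(y)\le Ef(x)\le G(y,s)$. In particular, $G(y,\cdot)$ is nonnegative and nondecreasing on $\{s:s\ge y^2\}$.*

*(b) For $\tau\ge1$, we have $\Phi(\tau e)\le(4\tau)^{d/2}\bar f$.*

*(c) For $0<\theta<1$ and any random vector $x$ with finite moments,*

$$Ef\Big(\frac{x}{1-\theta}\Big)\le\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^d\max\{\bar f,Ef(x)\}.$$

*Proof.* Jensen's inequality gives $f(y)\le Ef(x)$. Applied to two-point vectors, it also gives $f(x)\le G(x,s)$ whenever $x^2\le s$. Independence and multilinearity yield $EG(x,s)=G(y,s)$, which proves (a).

By (a), $0\le\Phi(\tau e)\le\bar f$ for $\tau\in[0,1]$, so (b) follows from (1.5). The polynomial $\tau\mapsto Ef(\tau x)$ is convex and nonnegative, and $f(0)\le\bar f$. It is therefore at most $\max\{\bar f,Ef(x)\}$ on $[0,1]$. Now (c) is (1.5) with $w=(1+\theta)/(1-\theta)$. □

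We apply this as follows. Deleting the diagonal of $Q$ subtracts $\bar q$ from $\mu^*$, $B$ and $B^{(d)}$. So we may assume $\operatorname{diag}(Q)=0$, and then $\bar q=0$. Let $p$ be feasible in (1.1), with $\beta:=\sup p<\infty$, and put $f=\beta-p$. Then

$$\bar f=\beta,\qquad G(y,e)=\beta-q(y)\quad\forall y\in\Re^n.\tag{2.1}$$

The second identity holds because both sides are multilinear and agree on $F$.

Lemma 3 gives $G(y,e)\ge0$ on the box. To obtain lower bounds on $\beta$, we will prove similar inequalities at points outside the box.

## 3. Comparison with the Semidefinite Bound

Throughout this section, $f,G,\Phi$ are as in Section 2.2, and

$$\varepsilon:=\frac1{256d},\qquad y:=a+g,\qquad S:=\max\{\bar f,Ef(y)\}.$$

Here $a$ is a fixed vector with $|a_i|\le\varepsilon$, and $g$ is a centered Gaussian vector with $Eg_i^2\le\varepsilon$. The correlations of $g$ are arbitrary.

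For large $n$, the vector $y$ may lie outside the box with probability close to one. We show that the offending coordinates nevertheless contribute little. We begin with a rough estimate that does not depend on $n$.

**LEMMA 4.** *Let $H(y):=G(y,e+3y^2)$. Then $EH(y)\le14^dS$.*

*Proof.* Fix $y$, put $s=e+3y^2$, and let $x$ be the two-point vector for $(y,s)$. Then $x$ is the midpoint of $2y$ and $2(x-y)$. The latter vector has independent centered coordinates whose squares are at most $16s_i$. Also $16s\le32e+96g^2$. Convexity and Lemma 3(a) give

$$H(y)\le\tfrac12f(2y)+\tfrac12\Phi(32e+96g^2).$$

By Lemma 3(c) with $\theta=1/2$, we have $Ef(2y)\le6^dS$.

For the second term, we claim that every nonnegative polynomial $P$ of degree at most $d-2$ satisfies

$$E\,g_i^2P(g)\le2d\varepsilon\,EP(g).\tag{3.1}$$

We may assume $g_i\not\equiv0$. Let $\zeta$ be $g_i$ scaled to unit variance. Then $E[P(g)\mid \zeta]$ is a nonnegative polynomial in $\zeta$ of degree at most $d-2$. Hence it is a sum of squares of polynomials $u$ of degree at most $d/2-1$. The orthonormal Hermite polynomials satisfy $\zeta h_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1}$. Thus $E\zeta^2u^2\le 2d\,Eu^2$, and (3.1) follows.

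Put $s(\tau)=(48-16\tau)e+96\tau g^2$ for $0\le\tau\le1$. By Lemma 3(a), each $\partial_i\Phi(s(\tau))$ is a nonnegative polynomial in $g$. Its degree is at most $d-2$. Since $2d\varepsilon<1/6$, (3.1) implies

$$\frac{d}{d\tau}E\Phi(s(\tau))=16\sum_iE\big[(6g_i^2-1)\,\partial_i\Phi(s(\tau))\big]\le0.$$

Therefore $E\Phi(32e+96g^2)\le\Phi(48e)\le14^d\bar f$, by Lemma 3(b). □

**LEMMA 5.** $EG(y,e)\ge-\bar f/7$.

*Proof.* For $t>0$ let $R_t(g):=\{i:|g_i|>t\}$. For a real number $\tau$ and an index set $R$, define

$$\Psi_\tau(y,R):=G\big(y,e+(\tau e+1_R)\circ y^2\big)-G(y,e+\tau y^2).$$

We first estimate $E\Psi_\tau(y,R_{1/2}(g))$ for $\tau\in[1,2]$, where Lemma 3(a) applies. We then extrapolate to $\tau=0$.

*Step 1: a recursion.* Fix $\tau\in[1,2]$. Then $\Psi_\tau(y,R)$ is nondecreasing in $R$, vanishes for $R=\emptyset$, and lies in $[0,H(y)]$. It has degree at most $d$ in $y$ and at most $d/2$ in $1_R$. Put

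$$A(t):=E\Psi_\tau(y,R_t(g)).$$

Let $g''$ be an independent copy of $g$. For $|\theta|\le1$, define

$$g':=\theta g+\sqrt{1-\theta^2}\,g'',\qquad u(\theta):=E\Psi_\tau(a+g,R_t(g')).$$

The pair $(g,g')$ is exchangeable, so

$$u(\theta)=E\Psi_\tau\big(a+\theta g+\sqrt{1-\theta^2}\,g'',\ R_t(g)\big).$$

Odd powers of $\sqrt{1-\theta^2}$ vanish on averaging over $g''$. Hence $u$ is a polynomial of degree at most $d$, with $u(1)=A(t)$.

Suppose $|\theta|\le1/4$, and condition on $g$. An index $i\notin R_{2t}(g)$ can belong to $R_t(g')$ only if $|g_i''|>t/2$. This has probability at most $2\exp(-t^2/(8\varepsilon))$. By monotonicity,

$$\Psi_\tau(y,R_t(g'))\le\Psi_\tau\big(y,R_{2t}(g)\cup R\big),\qquad R:=R_t(g')\setminus R_{2t}(g).$$

Apply Lemma 1 to the right-hand side, as a function of subsets $R$ of the complement of $R_{2t}(g)$. Averaging over $g$ then gives

$$0\le u(\theta)\le A(2t)+2d^2\exp\big(-t^2/(8\varepsilon)\big)\,EH(y).$$

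By (1.5) on the interval $[-1/4,1/4]$,

$$A(t)\le8^d\Big(A(2t)+2d^2\exp\big(-t^2/(8\varepsilon)\big)\,EH(y)\Big).\tag{3.2}$$

*Step 2: iteration.* Apply (3.2) at $t_j=2^{j-1}$ for $j=0,1,\dots$. The Cauchy–Schwarz inequality gives

$$A(t)^2\le2n\exp\big(-t^2/(2\varepsilon)\big)\,EH(y)^2,$$

so $8^{dj}A(t_j)\to0$. Put $\omega:=8\exp(-8)$. Using $4^j\ge j+1$ and Lemma 4, we obtain

$$0\le A(1/2)\le2d^2EH(y)\sum_{j\ge0}8^{d(j+1)}\exp(-8d\,4^j)\le4d^2(14\omega)^dS.\tag{3.3}$$

*Step 3: extrapolation.* The function $\tau\mapsto E\Psi_\tau(y,R_{1/2}(g))$ is a polynomial of degree at most $d/2$, and it satisfies (3.3) on $[1,2]$. Since $4d^2\le4^d$, inequality (1.5) gives

$$E\Psi_0(y,R_{1/2}(g))\le(56\sqrt6\,\omega)^dS\le(0.37)^dS\le S/7.$$

If $i\notin R_{1/2}(g)$, then $|y_i|\le1$. Thus $s=e+1_{R_{1/2}(g)}\circ y^2$ satisfies $s\ge y^2$, and so $G(y,s)\ge f(y)$. Consequently

$$EG(y,e)\ge Ef(y)-S/7\ge-\bar f/7.\qquad\square$$

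**THEOREM 6.** *For every instance of (P) and every $d\ge2$,*

$$\frac{B-\bar q}{300\,d}\le B^{(d)}-\bar q\le B-\bar q.$$

*Proof.* The upper bound follows from (1.2). For the lower bound, assume $\operatorname{diag}(Q)=0$ and take $\beta,f$ as in (2.1). Let $(X,z)$ attain $B$. Choose $a=\varepsilon z$, and let $g$ have covariance matrix $\varepsilon X-\varepsilon^2zz^\top\succeq0$. Then $Ey=\varepsilon z$ and $Eyy^\top=\varepsilon X$, so $Eq(y)=\varepsilon B$.

By (2.1) and Lemma 5, $\beta-\varepsilon B\ge-\beta/7$. Hence $B\le\frac87\cdot256\,d\beta\le300\,d\beta$. Now take the infimum over $p$. □

## 4. Extremal Instances

### 4.1. A Family of Objectives

Fix vectors $v_1,\dots,v_N\in\Re^m$, numbers $M,\lambda\ge1$, and a positive integer $D$. Take $J:=m+N$ disjoint blocks of $D$ variables each. Let $w_j(x)$ be the average of the variables in block $j$, and put

$$\alpha:=\frac1M(w_1,\dots,w_m)^\top,\qquad U:=\sum_{i=1}^N(w_{m+i}-v_i^\top\alpha)^2,\qquad q_0:=\|\alpha\|^2-\lambda U.\tag{4.1}$$

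The absolute values of the diagonal coefficients of $q_0$ sum to at most

$$\Delta:=\frac1D\Big(m+\lambda\sum_i(1+\|v_i\|^2)\Big).\tag{4.2}$$

### 4.2. The Largest Gain

We first exhibit a concave majorant that gains a factor proportional to its degree.

**PROPOSITION 7.** *Let $m\ge400$ be a multiple of $200$. There is an instance with at most $4^{5m}$ variables such that*

$$B-\bar q\ge m-1,\qquad B^{(28m)}-\bar q\le505.$$

*Proof.* Let $v_1,\dots,v_N$ be a maximal set of unit vectors with mutual distances at least 1. Comparing volumes gives $N\le3^m$. Maximality gives $\max_iv_i^\top\alpha\ge\|\alpha\|/2$ for every $\alpha$. Take $q=q_0$ with

$$M=1,\qquad K=2\cdot4^{3m},\qquad\lambda=29K,\qquad D=m+2\lambda N.$$

Then $J\le4^m$, $JD\le4^{5m}$ and $|\bar q|\le\Delta=1$.

Assign the $j$-th coordinate unit vector to each variable in block $j\le m$, and assign $v_i$ to each variable in block $m+i$. The Gram matrix $X$ of these vectors, with $z=0$, shows that $B\ge m$.

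*The majorant.* Let $s_j(x)$ be the average of the squared variables in block $j$, and put $\ell=m/200$. Define

$$s=\frac1J\sum_{j}s_j,\qquad r=\frac1m\sum_{j\le m}(s_j-w_j^2),\qquad V=s+\frac1J\sum_js_j^{7m},$$

$$h(a)=-a-500(1-a/m)^\ell,$$

$$f=K(28+s)U+h(\|\alpha\|^2)+500\,r^\ell+V^2-4.\tag{4.3}$$

On $F$ we have $s=1$, $V=2$ and $r=1-\|\alpha\|^2/m$, so $f=-q$ there. Moreover, $f$ is even, has degree $28m$, and satisfies $f(0)=-504$. It therefore suffices to prove that $f$ is convex. Then $p=-f$ is feasible in (1.1) and has maximum $504$.

*Estimates for the terms.* The quadratic forms $s_j,r,U$ are positive semidefinite, so $r^\ell$ and $V^2$ are convex. Fix a point $x$ and a direction $z$. Primes on functions of $x$ denote derivatives along $z$. Put $\sigma=\max\{4,s_1(x),\dots,s_J(x)\}$.

Since $\sum_jw_j(z)^2\le Js(z)=Js''/2$, we have

$$\|\alpha(z)\|^2\le Js''/2,\qquad U''\le2J^2s''.$$

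The Cauchy–Schwarz inequality gives $(s')^2\le2ss''$ and $(U')^2\le2UU''$. Hence $2|s'U'|\le8sU''+\frac12Us''$, and

$$\big(K(28+s)U\big)''\ge7K(4-s)U''+\tfrac K2Us''.\tag{4.4}$$

With $a=\|\alpha\|^2$, we also have

$$\big(h(\|\alpha\|^2)\big)''\ge2\big(h'(a)-2a|h''(a)|\big)\|\alpha(z)\|^2,\tag{4.5}$$

where

$$h'(a)=-1+\tfrac52(1-a/m)^{\ell-1},\qquad|h''(a)|\le\tfrac1{80}|1-a/m|^{\ell-2}.$$

If $a\le36$, then $h'(a)\ge-1+\frac52(1-\frac{36}{200})=1.05$ and $2a|h''(a)|\le0.9$. So (4.5) is nonnegative in this case. In general $a\le m\sigma$, whence $h'(a)-2a|h''(a)|\ge-m\sigma^\ell$ and

$$\big(h(\|\alpha\|^2)\big)''\ge-mJ\sigma^\ell s''\ge-\sigma^{3m}s''.\tag{4.6}$$

*Case $\sigma=4$.* Here $s\le4$, so (4.4) is at least $4^{3m}Us''$. If $\|\alpha\|\le6$, every term in (4.3) has a nonnegative second derivative. If $\|\alpha\|>6$, then $v_i^\top\alpha>3$ for some $i$, while $|w_{m+i}|\le2$. Thus $U\ge1$, and (4.4) compensates for (4.6).

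*Case $\sigma>4$.* Now (4.4) is at least $-14K\sigma J^2s''\ge-\sigma^{6m}s''$. Some $s_j$ equals $\sigma$, so

$$(V^2)''\ge2VV''\ge2\sigma^{7m}s''/J\ge2\sigma^{6m}s''.$$

This compensates for both (4.4) and (4.6). Hence $f''\ge0$ in both cases. □

**THEOREM 8.** *There are absolute constants $C_1,C_2>0$ such that, for all $n,d\ge2$,*

$$C_1\min\{d,\ln n\}\le\gamma(n,d)\le C_2\min\{d,\ln n\}.$$

*Proof.* Theorem 6 gives $\gamma(n,d)\le300d$. Since $B^{(d)}\ge\mu^*$, we also have $\gamma(n,d)\le\rho(n,2)=O(\ln n)$.

For the lower bound, let $m$ be the largest multiple of 200 with $28m\le d$ and $4^{5m}\le n$. If $m\ge400$, add unused variables to the instance of Proposition 7. This gives $\gamma(n,d)\ge(m-1)/505$. Otherwise $\min\{d,\ln n\}$ is bounded by an absolute constant, and $\gamma(n,d)\ge1$ suffices. □

### 4.3. The Worst-Case Ratio

Theorem 6 and (1.3) already imply $\rho(n,d)=\Omega((\ln n)/d)$. For smaller degrees we now remove the factor $d$ altogether. The key fact is that a concave majorant cannot exclude all of many points that leave the box in disjoint sets of coordinates.

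**LEMMA 9.** *Let $f,G$ be as in Section 2.2. Let $M\ge1$, $0<\eta\le1$ and $m\ge(50d^3M/\eta)^d$. Suppose $W_1,\dots,W_m$ are disjoint index sets, and the points $y^{(1)},\dots,y^{(m)}$ satisfy*

$$|y_i^{(k)}|\le M\ \text{ for }i\in W_k,\qquad|y_i^{(k)}|\le1\ \text{ for }i\notin W_k.$$

*Then $G(y^{(k)},e)\ge-\eta\bar f$ for some $k$.*

*Proof.* Put $Z=10d^2M^2/\eta$ and $K=4d^4(1+Z)$. Then $\sqrt{4K}\le14d^3M/\eta$, so $m\ge d^2(4K)^{d/2}$.

By Lemma 3, the set function $R\mapsto\Phi(K1_R)$ takes values in $[0,(4K)^{d/2}\bar f\,]$. Apply Lemma 1 to a uniformly chosen $W_k$, with $\delta=1/m$. We find an index $k$ such that $W=W_k$ satisfies

$$\Phi(K1_W)\le f(0)+\bar f\le2\bar f.\tag{4.7}$$

Write $y=y^{(k)}$, and put

$$\phi(\tau)=G(y,e+\tau1_W),\qquad S=\max\{\bar f,\phi(M^2)\}.$$

Let $M^2\le\tau\le Z$, and let $x$ be the two-point vector for $(y,e+\tau1_W)$. Let $x'$ equal $y$ on $W$ and $x$ elsewhere. Lemma 3(a) gives $Ef(x')\le\phi(M^2)$. With $\theta=d^{-2}$, write

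$$x=(1-\theta)\frac{x'}{1-\theta}+\theta\,\frac{x-x'}{\theta}.$$

The vector $(x-x')/\theta$ has independent centered coordinates, and its coordinatewise square is at most $K1_W$. Since $(\frac{d+1}{d-1})^d\le9$, convexity, Lemma 3 and (4.7) give

$$0\le\phi(\tau)\le9S+2\theta\bar f\le10S\qquad(M^2\le\tau\le Z).$$

Let $\Lambda$ be the maximum of $|\phi|$ on $[0,Z]$. By (1.4), $|\phi'|\le d^2\Lambda/(2Z)$ there. So $\phi$ varies by at most $\eta\Lambda/20$ on $[0,M^2]$. It follows that $\Lambda\le10S+\Lambda/20$, and hence $\Lambda\le20S$. Therefore

$$G(y,e)=\phi(0)\ge\phi(M^2)-\eta S\ge-\eta\bar f.\qquad\square$$

We also need Kolmogorov's lower exponential bound [14, Lemma 8.1]. For each $\delta>0$ there are $r_0,\delta_0>0$ with the following property. If $v$ is uniform on $\{-1,1\}^m$ and $\|u\|=1$, then

$$\Pr(v^\top u>r)\ge\exp\big(-(1+\delta)r^2/2\big)\quad\text{whenever }r\ge r_0\text{ and }r\|u\|_\infty\le\delta_0.\tag{4.8}$$

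**THEOREM 10.** *Let $0<\eta<1/9$. For all sufficiently large $n$, there is an instance of (P) with $\mu^*>\bar q$ such that*

$$B^{(d)}-\bar q\ge(1-9\eta)(\ln n)(\mu^*-\bar q)\qquad\text{for all }\ 2\le d\le\frac{\eta\ln n}{6\ln\ln n}.$$

*Consequently, if $2\le d=o(\ln n/\ln\ln n)$, then*

$$\rho(n,d)=(1+o(1))\,\rho(n,2)=(1+o(1))\ln n.$$

*Proof.* Put $L=\ln n$ and choose

$$m=\lceil n^\eta\rceil,\qquad M=L^2,\qquad t=\sqrt{(1-7\eta)L},\qquad N=\big\lceil m^2\exp((1+\eta)t^2/2)\big\rceil.$$

*The vectors.* Let $\mathcal A$ be the set of unit vectors $u\in\Re^m$ with $\|u\|_\infty\le t/M$. Note that $t\to\infty$ and $t(t+1)/M\to0$. So (4.8), with $\delta=\eta/2$, gives for large $n$

$$\Pr(v^\top u>t+1)\ge\exp\big(-(1+\eta)t^2/2\big)\qquad\forall u\in\mathcal A.$$

The set $\mathcal A$ contains an $m^{-1/2}$-net of at most $(3\sqrt m)^m$ points. Choose $v_1,\dots,v_N$ independently and uniformly from $\{-1,1\}^m$. The probability that some net point $u$ has $\max_iv_i^\top u\le t+1$ is at most $(3\sqrt m)^m\exp(-m^2)<1$. Since $\|v_i\|=\sqrt m$, we can therefore fix the vectors so that

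$$\max_iv_i^\top u\ge t\qquad\forall u\in\mathcal A.\tag{4.9}$$

Use them in (4.1), with $\lambda=1$ and $D=Nm^2$. The number of variables is

$$(m+N)D\le2N^2m^2=O\big(n^{1-7\eta^2}\big).$$

We add unused variables to reach $n$. Let $q$ be $q_0$ with its diagonal deleted. By (4.2),

$$\bar q=0,\qquad|q(x)-q_0(x)|\le3\|x\|_\infty^2/m.\tag{4.10}$$

*The optimum.* Let $x\in F$ and $r=\|\alpha(x)\|$. If $r\le1/t$, then $q_0(x)\le1/t^2$. Otherwise $\alpha/r\in\mathcal A$. Then (4.9) and $|w_{m+i}|\le1$ give

$$q_0(x)\le r^2-(tr-1)^2\le\frac1{t^2-1}.$$

Hence

$$\mu^*\le\frac1{t^2-1}+\frac3m=\frac{1+o(1)}{(1-7\eta)L}.\tag{4.11}$$

*The majorants.* For $k\le m$, let $W_k$ be block $k$. Let $y^{(k)}$ equal $M$ on $W_k$, equal the $k$-th coordinate of $v_i$ on block $m+i$ for each $i$, and vanish elsewhere. At this point $\alpha$ is the $k$-th unit vector and $U=0$. By (4.10),

$$q(y^{(k)})\ge1-3M^2/m=1-o(1).$$

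In particular $q\ne0$, so $\mu^*>0$.

For large $n$ and $d$ in the stated range, $(50d^3M/\eta)^d\le L^{6d}\le m$. Lemma 9 and (2.1) now show that every feasible $p$ with finite supremum $\beta$ satisfies $(1+\eta)\beta\ge\min_kq(y^{(k)})$. Together with (4.11), this gives

$$\frac{B^{(d)}}{\mu^*}\ge(1-o(1))\frac{1-7\eta}{1+\eta}\,L\ge(1-9\eta)L.$$

The last assertion follows because $\eta$ is arbitrary, $\rho(n,d)\le\rho(n,2)$, and (1.3) holds. □

**REMARK 11.** The case of nonzero trace was set aside in [18]. In degree two it reduces to the constant $\rho(n,2)$. Let $p$ be a concave quadratic majorant of trace $\tau$, and write $B(\cdot)$ for the semidefinite bound of any quadratic. On $F$, the function $q-p$ is nonpositive and has mean $-\tau$. So $B(q-p)\le(\rho(n,2)-1)\tau$. Since $B(\cdot)$ is subadditive and $B(p)\le\sup p$, we get

$$\sup p\ge B-(\rho(n,2)-1)\,\tau.$$

The coefficient of $\tau$ cannot be reduced. Indeed, the constant majorant $p=\mu^*$ has trace $\mu^*-\bar q$, and the supremum of $(B-\mu^*)/(\mu^*-\bar q)$ is $\rho(n,2)-1$.

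## 5. Concluding Remarks

We have extended the optimality of the semidefinite bound from quadratic majorants with zero trace to concave polynomial majorants with zero trace. Measured from the mean, the largest gain in degree $d$ is of order $\min\{d,\ln n\}$. For $d=o(\ln n/\ln\ln n)$, the worst-case ratio does not improve even in its leading constant. By Theorem 6 and (1.3), a constant worst-case ratio requires degree $\Omega(\ln n)$.

We do not know whether degree $O(\ln n)$ suffices for a constant ratio on all instances. Our proofs use concavity on all of $\Re^n$. They do not cover polynomials that are concave only on the box, majorants of higher degree with nonzero trace, or majorants that need agree with $q$ only on a constrained subset of $F$.
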